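# Shortest disjoint branchings for all choices of roots

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum weight of a branching is an M$^\natural$-convex function of its root set. Takazawa used this fact to reduce the shortest $S$-$T$ bibranching problem to valuated matroid intersection. The same convexity holds for packings of $k$ arc-disjoint branchings, where the roots are described by an integer vector. We ask how much of the digraph is used as this vector runs through its exponentially many values.

We prove that every digraph with $n$ vertices and nonnegative arc weights has a subgraph with at most $2k(n-1)$ arcs that contains a minimum-weight packing for every feasible root vector. The bound is attained for all $n$ and $k$ if parallel arcs are allowed. We also construct one tree on the vertex set such that, for every feasible root vector, the cut constraints of its subtrees already determine the minimum weight. Both objects can be found in polynomial time.

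The first result generalizes the sparse preservers for single-source shortest disjoint paths, and it applies to both sides of a packing of bibranchings. The second is a weighted counterpart of the subtree theorem for source location. For fixed $k$, the tree yields a polynomial algorithm for choosing roots under arbitrary separable opening costs, and a fully polynomial approximation scheme under one budget.

**Keywords:** Branching, Bibranching, Sparse preserver, Subtree hypergraph, Discrete convex function, Source location

## 1 Introduction

Let $D=(V,A)$ be a digraph with $n$ vertices, let $w\in\mathbf R_+^A$, and let $k$ be a positive integer. A *root vector* is an element of $\Omega=\{0,1,\dots,k\}^V$. Write $\rho_B(U)$ for the number of arcs of $B\subseteq A$ entering $U\subseteq V$. For $x\in\Omega$, we call $B$ an *$x$-cover* if
$$\rho_B(U)+x(U)\ge k\qquad(\emptyset\ne U\subseteq V).\tag{1}$$
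By Edmonds' theorem [5], the minimal $x$-covers are the unions of $k$ arc-disjoint branchings in which each vertex $v$ is a root $x(v)$ times. Let $f(x)$ be the minimum weight of an $x$-cover, with $f(x)=+\infty$ if there is none.

For $k=1$, this is the function through which Takazawa [16] reduced shortest bibranchings to valuated matroid intersection (see also [11]). Once the arcs from $S$ to $T$ are chosen, their ends act as roots, and completing the bibranching takes one evaluation of $f$ on each side. The M$^\natural$-convexity behind that reduction was extended to all $k$ in [19].

A single value of $f$ can now be computed quickly [18, 20]. Our question concerns all values together: *how many arcs, and which cut constraints, are needed to serve every root vector?* Even the $n$ packings that place all roots at one vertex could conceivably use on the order of $kn^2$ different arcs. Answers are known in three special situations.

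**One branching.** In a strongly connected digraph, the contraction algorithm for arborescences can be run without naming a root [8, 17]. It selects at most $2n-2$ arcs and contracts a laminar family of sets. An optimal arborescence for any root can be read off from these.

**Disjoint paths.** If a vertex $t$ sends $k$ arcs of weight zero to every other vertex, the problem becomes that of finding $k$ shortest arc-disjoint paths from the roots to $t$. A subgraph with $k(n-1)$ arcs contains such paths from every single vertex. This is due to Suurballe and Tarjan [15] for $k=2$ and to Bilò et al. [3] for all $k$.

**No weights.** The sets that decide whether a choice of sources is feasible are subtrees of one tree on $V$. Bárász, Becker and Frank [1] and van den Heuvel and Johnson [9] used this structure to find a smallest set of sources.

Our first theorem settles the question about arcs in general.

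**Theorem 1.** *For every $D$, $w\in\mathbf R_+^A$ and $k$, there is a set $H\subseteq A$ that contains a minimum-weight $x$-cover for every $x\in\Omega$ with $f(x)<+\infty$ and is the union of $2k$ undirected forests. In particular, $|H|\le 2k(n-1)$. The set $H$ can be found by $n$ computations of a minimum-weight packing of $k$ arborescences. If parallel arcs are allowed, the bound $2k(n-1)$ is best possible for all $n$ and $k$.*

The set $H$ has a simple description. After ties are broken, an arc is used for some root vector exactly when it is used with all $k$ roots placed at its own tail. Once $H$ is known, Zhou's algorithm [18] evaluates $f(x)$ with $\tilde O(k^4n)$ operations, however dense $D$ is.

For a partition $\{S,T\}$ of $V$, an *$S$-$T$ bibranching* is an arc set in which every vertex of $S$ reaches $T$ and every vertex of $T$ is reachable from $S$.

**Corollary 2.** *Given $k$ and the nonnegatively weighted digraphs $D[S]$ and $D[T]$, one can select at most $2k(n-2)$ of their arcs with the following property. For any set of nonnegatively weighted arcs from $S$ to $T$ for which $k$ disjoint $S$-$T$ bibranchings exist, some minimum-weight packing of $k$ bibranchings uses only selected arcs inside $S$ and inside $T$.*

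We turn to the constraints. When finite, $f(x)$ is the value of the linear program
$$\min\Big\{\sum_{a\in A} w(a)\xi(a)\ \Big|\ \xi\in[0,1]^A,\ \sum_{a\text{ enters }U}\xi(a)\ge k-x(U)\ \ (\emptyset\ne U\subseteq V)\Big\}.\tag{2}$$
For each $x$, a laminar family of constraints suffices. Already for $k=2$, no laminar family suffices for all $x$ (see Section 6). The subtrees of a tree do suffice.

**Theorem 3.** *For every $D$, $w\in\mathbf R_+^A$ and $k$, there is a tree $\mathcal T$ on $V$ with the following property. For every $x\in\Omega$ with $f(x)<+\infty$, the value of (2) is unchanged if only the constraints of sets $U$ that induce subtrees of $\mathcal T$ are kept. The tree can be found in polynomial time.*

The tree also lets us optimize over the roots. A *separable cost* is a function $\gamma(x)=\sum_{v\in V}\gamma_v(x(v))$ with arbitrary $\gamma_v:\{0,\dots,k\}\to\mathbf Q_+\cup\{+\infty\}$.

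**Theorem 4.** *Let $k$ be fixed, and let $w$ be nonnegative and rational.*

1. *For a separable cost $\gamma$, the function $f+\gamma$ can be minimized over $\Omega$ in polynomial time.*
2. *Minimizing $f(x)$ subject to one separable budget $\gamma(x)\le b$ admits a fully polynomial-time approximation scheme.*
3. *Suppose that a fixed number of separable budgets $\gamma_i(x)\le b_i$ are given and that the minimum of $f$ under them is finite. In time polynomial in the input size and $1/\varepsilon$, one can find $x$ such that $f(x)$ is at most this minimum and $\gamma_i(x)\le(1+\varepsilon)b_i$ for all $i$.*

The root location algorithm of [19] allows any $k$ but requires an M$^\natural$-convex opening cost. Theorem 4 also covers fixed charges, which give source location with both vertex and arc costs. For $k=1$, the budgeted problem is, up to reversing arcs, the network design problem at the end of [16]. It is related there to Shioura's approximation scheme [14] for budgeted M$^\natural$-concave maximization. Our scheme is fully polynomial, and its error is relative to the connection cost itself.

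Section 2 collects the tools. Section 3 proves Theorem 1 and Corollary 2, and Sections 4 and 5 prove Theorems 3 and 4. Section 6 gives examples and hardness remarks.

## 2 Preliminaries

### 2.1 Digraphs and branchings

Digraphs have no loops but may have parallel arcs. In statements about running time, $w$ is rational and $k$ is written in unary. The characteristic vector of a vertex $v$ is $\chi_v$. For an arc set $B$ and a vertex set $Y$, let $B_Y$ be the set of arcs of $B$ whose head lies in $Y$. An arc is *inside* $Y$ if both of its ends lie in $Y$.

A *$k$-branching* is a union $B$ of $k$ arc-disjoint branchings. Its *root vector* is given by $x(v)=k-\rho_B(\{v\})$.

**Theorem 5** (Edmonds [5]). *For $x\in\Omega$, the minimal $x$-covers are exactly the $k$-branchings with root vector $x$.*

To obtain this form of the theorem, add a vertex that sends $x(v)$ arcs to each $v$, and pack $k$ arborescences from it. An unused new arc can always replace an old arc with the same head.

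### 2.2 M$^\natural$-convex functions

A function $g:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ that is finite somewhere is *M$^\natural$-convex* if the following holds. Whenever $g(z)$ and $g(z')$ are finite and $z(v)>z'(v)$, we have
$$g(z-\chi_v+e)+g(z'+\chi_v-e)\le g(z)+g(z')$$
either for $e=0$ or for $e=\chi_u$ with some $u$ such that $z(u)<z'(u)$. Every M$^\natural$-convex function is supermodular [10, Chapter 6]:
$$g(z)+g(z')\le g(z\vee z')+g(z\wedge z').$$

**Theorem 6** ([19]; see [16] for $k=1$). *In any weighted digraph, let $g(z)$ be the minimum weight of a $k$-branching with root vector $z$, or $+\infty$ if there is none. Then $g$ is M$^\natural$-convex.*

Indeed, by Theorem 5 and Nash-Williams' forest covering theorem, the $k$-branchings are the unions of $k$ forests with all in-degrees at most $k$. Hence $g$ arises from a linear function on the independent sets of a matroid by aggregating arcs at their heads, substituting $k-z(v)$ for the in-degree of $v$, and restricting to $z\ge0$. These operations preserve M$^\natural$-convexity [10].

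### 2.3 Subproblems and their duals

We first remove infeasibility and ties. Add a vertex $r\notin V$ and $k$ *dummy* arcs from $r$ to each vertex of $V$. Let $\hat A=\{a_1,a_2,\dots\}$ be the enlarged arc set. Put $\hat w(a_i)=w(a_i)+\eta2^i$ for $a_i\in A$, and $\hat w(a_i)=M+\eta 2^i$ for a dummy arc $a_i$.

For large $M$ and small $\eta>0$, the weight $\hat w$ compares arc sets first by their number of dummy arcs, then by $w$, and then by $\sum 2^i$. This strict order does not depend on $M$ or $\eta$. For rational $w$, both can be chosen of polynomial size.

For $X\subseteq V$, $x\in\Omega$ and $c\in\mathbf R_+^{\hat A}$, consider the problem
$$\mathrm P(X,x):\quad\text{minimize } c(B)\ \text{ over } B\subseteq\hat A\ \text{ with }\ \rho_B(U)+x(U)\ge k\ \ (\emptyset\ne U\subseteq X).$$
It is always feasible. Unless stated otherwise, $c=\hat w$. The optimal solution is then unique and has all its heads in $X$. We denote it by $B(X,x)$ and its weight by $\varphi_x(X)$. We write $B(X)$ and $\varphi(X)$ when $x=0$.

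If $f(x)<+\infty$, then $B(V,x)$ is a $w$-minimum $x$-cover. Otherwise it contains a dummy arc.

Let $x^X$ agree with $x$ on $X$ and equal $k$ elsewhere. Then
$$\mathrm P(X,x)=\mathrm P(X',x^X)\qquad(X\subseteq X'\subseteq V).\tag{3}$$
If $B$ is feasible for $\mathrm P(X,x)$ and $Y\subseteq X$, then $B_Y$ is feasible for $\mathrm P(Y,x)$. Hence
$$\varphi_x(X)\ge\varphi_x(Y)+\varphi_x(X\setminus Y),\tag{4}$$
and the same holds for any nonnegative $c$.

A *dual solution* of $\mathrm P(X,x)$ is a nonnegative function $y$ on the nonempty subsets of $X$. Let $y[a]$ be the sum of $y(U)$ over the sets $U$ entered by $a$. The *value* of $y$ is
$$\sum_U (k-x(U))\,y(U)-\sum_{a\in\hat A}\max\{y[a]-c(a),0\}.\tag{5}$$

**Theorem 7** (Frank [6]; see also [13]). *The maximum of (5) equals the optimal value of $\mathrm P(X,x)$, and it is attained by some $y$ with laminar support.*

By complementary slackness, a feasible $B$ and a dual solution $y$ are both optimal if and only if:

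**(CS)** $y[a]\ge c(a)$ for $a\in B$; $\ y[a]\le c(a)$ for $a\notin B$; and $\rho_B(U)+x(U)=k$ whenever $y(U)>0$.

## 3 Reduction to a sparse subgraph

### 3.1 Moving the roots to the tail of an arc

The arcs entering $X$ and the roots in $X$ can be substituted for one another. The next lemma makes this precise. It is an instance of the gross substitutes property of M$^\natural$-convex functions [7].

**Lemma 8.** *Let $a$ be an arc entering $X\subseteq V$, and let $x'\le x$ be root vectors. Let $c\le c'$ be nonnegative weights that agree on $a$ and on all arcs inside $X$. If $a$ lies in a $c$-optimal solution of $\mathrm P(X,x)$, then it lies in a $c'$-optimal solution of $\mathrm P(X,x')$.*

*Proof.* If $c(a)=0$, add $a$ to any $c'$-optimal solution. So assume $c(a)>0$.

Let $g$ be the function of Theorem 6 for $D[X]$ with weights $c$. Let $J$ consist of the arcs entering $X$, together with $x(v)$ *tokens* with head $v$ for each $v\in X$. For $I\subseteq J$, let $d_I(v)$ count the elements of $I$ with head $v$. We define two price vectors $q\le q'$ on $J$. On arcs, $q=c$ and $q'=c'$. On tokens, $q=0$, while $q'$ is zero on $x'(v)$ of the tokens at $v$ and prohibitively large on the others.

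Minimizing $g(d_I)+q(I)$ solves $\mathrm P(X,x)$. On the one hand, the arcs of $I$ and a $k$-branching attaining $g(d_I)$ form a feasible solution. On the other hand, let $B$ be a minimal feasible solution, and let $I$ consist of all tokens and the arcs of $B$ entering $X$. Minimality gives $d_I\le k$, and the arcs of $B$ inside $X$ form a minimal $d_I$-cover of $D[X]$. By Theorem 5, they form a $k$-branching with root vector $d_I$. In the same way, minimizing $g(d_I)+q'(I)$ solves $\mathrm P(X,x')$ for $c'$.

Since $c(a)>0$, the arc $a$ lies in a minimal $c$-optimal solution, and hence in a minimizer $I$ for $q$. Let $I'$ be a minimizer for $q'$, and suppose that $a\notin I'$. Let $v$ be the head of $a$. We find $E\subseteq I'\setminus I$ with $|E|\le1$ such that the sets
$$I_1=(I\setminus\{a\})\cup E,\qquad I_1'=(I'\setminus E)\cup\{a\}$$
satisfy $g(d_{I_1})+g(d_{I'_1})\le g(d_I)+g(d_{I'})$.

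If some element of $I'\setminus I$ has head $v$, let $E$ consist of that element. Otherwise $d_I(v)>d_{I'}(v)$, and we apply the exchange property. If it holds with $e=0$, take $E=\emptyset$. If it holds with $e=\chi_u$, then $d_I(u)<d_{I'}(u)$, and we let $E$ consist of an element of $I'\setminus I$ with head $u$.

Since $q(a)=q'(a)$ and $q(E)\le q'(E)$, we also have $q(I_1)+q'(I_1')\le q(I)+q'(I')$. Thus $I_1'$ is a minimizer for $q'$ that contains $a$. ∎

Combining Lemma 8 with (3), we obtain
$$X\subseteq X',\quad a\in B(X,x),\quad a\text{ enters }X'\quad\Longrightarrow\quad a\in B(X').\tag{6}$$
This applies only to arcs that come from outside. The dual solution allows us to treat every arc in this way.

**Proposition 9.** *If an arc $a=uv\in A$ lies in $B(V,x)$ for some $x\in\Omega$, then $a\in B(V\setminus\{u\})$.*

*Proof.* Let $B=B(V,x)$, and let $y$ be an optimal dual solution with laminar support. Since $y[a]\ge\hat w(a)>0$, the arc $a$ enters a member of the support. Let $Z$ be the largest such member, and let $y'$ be the restriction of $y$ to the subsets of $Z$. By laminarity and the choice of $Z$, we have $y'[b]=y[b]$ if $b=a$ or if $b$ is inside $Z$.

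Put $c(b)=\min\{\hat w(b),y'[b]\}$ for the arcs $b\in B$ entering $Z$, and $c(b)=\hat w(b)$ for all other arcs. Then $c\le\hat w$, with equality on $a$ and on the arcs inside $Z$.

The pair $(B_Z,y')$ satisfies (CS) for $\mathrm P(Z,x)$ with weights $c$. Indeed, $y'[b]\ge c(b)$ on $B_Z$ by construction. An arc $b\notin B_Z$ with head in $Z$ satisfies $y'[b]\le y[b]\le\hat w(b)=c(b)$. An arc with head outside $Z$ has $y'[b]=0$. The condition on sets is inherited from $(B,y)$.

Hence $a$ lies in a $c$-optimal solution of $\mathrm P(Z,x)$, and Lemma 8 gives $a\in B(Z,x)$. Since $Z\subseteq V\setminus\{u\}$, the claim follows from (6). ∎

By (3), $B(V\setminus\{u\})=B(V,k\chi_u)$. Therefore
$$H=\{a=uv\in A\mid a\in B(V,k\chi_u)\}\tag{7}$$
is exactly the set of arcs of $A$ that occur in some $B(V,x)$. It remains to count them.

### 3.2 Solid sets

A *split* of $X$ for $x$ is a partition of $X$ into two nonempty sets $Y,Y'$ with $\varphi_x(X)=\varphi_x(Y)+\varphi_x(Y')$. By uniqueness of the optima, this is equivalent to $B(X,x)=B(Y,x)\cup B(Y',x)$, so it does not depend on $M$ or $\eta$.

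A nonempty set is *$x$-solid* if it has no split for $x$, and *solid* if it is $0$-solid. Singletons are $x$-solid. The name is borrowed from the unweighted notion in [1]. The maximal $x$-solid subsets of $X$ are its *$x$-components*, or simply its *components* when $x=0$.

**Lemma 10.** *Let $x\le x'$ be root vectors.*

1. *If $\{Y,Y'\}$ is a split of $X$ for $x$, then $\varphi_{x'}(Z)=\varphi_{x'}(Z\cap Y)+\varphi_{x'}(Z\cap Y')$ for all $Z\subseteq X$. In particular, every $x'$-solid set is $x$-solid.*
2. *The union of two intersecting $x$-solid sets is $x$-solid. The $x$-components $C$ of $X$ partition $X$, and $B(X,x)$ is the union of the sets $B(C,x)$.*
3. *If $X$ is $x$-solid, then $\rho_{B(X,x)}(X)+x(X)=k$.*

*Proof.* (1) Put $F(z)=\varphi_z(V)$. This is the minimum weight of a $k$-branching with root vector $z+k\chi_r$ in the enlarged digraph. So $F$ is supermodular on $\Omega$ by Theorem 6.

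Fix the coordinates outside $X$ at $k$, and write $F(\alpha,\beta)$, where $\alpha$ is indexed by $Y$ and $\beta$ by $Y'$. Let $\mathbf k$ denote a constant vector with entries $k$. By supermodularity,
$$\Delta(\alpha,\beta)=F(\alpha,\beta)-F(\alpha,\mathbf k)-F(\mathbf k,\beta)$$
is nonincreasing in both arguments. It vanishes at $(\mathbf k,\mathbf k)$, and by assumption it vanishes at $x$. Hence it vanishes at $(x')^Z\ge x$, which is the claim.

(2) By (1), an $x$-solid subset of a set lies on one side of any split of that set. Two intersecting $x$-solid sets therefore lie on the same side, so their union has no split.

Now split $X$ repeatedly until all parts are $x$-solid. Every $x$-solid subset stays within one part, so the parts are the $x$-components. Moreover, $\varphi_x(X)=\sum_C\varphi_x(C)$. Each $B(X,x)_C$ is feasible for $\mathrm P(C,x)$, so it must be optimal.

(3) This is clear for a singleton. Let $|X|\ge2$, and take an optimal dual solution $y$ with laminar support. If $y(X)>0$, the claim follows from (CS).

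Otherwise let $Y$ be a maximal member of the support, or any singleton if the support is empty. Every member of the support lies in $Y$ or in $X\setminus Y$. So the value of $y$ is the sum of the values of dual solutions of $\mathrm P(Y,x)$ and $\mathrm P(X\setminus Y,x)$. This gives equality in (4), contradicting that $X$ is $x$-solid. ∎

### 3.3 Counting the arcs

Let $\mathcal F$ be a family of nonempty subsets of a finite set $N$, and let $\emptyset\neq W\subseteq N$. A member $C$ of $\mathcal F$ is a *$W$-block* if it meets $W$ and, for some $u\in W$, it is maximal among the members avoiding $u$.

**Lemma 11.** *If $\mathcal F$ contains all singletons and is closed under unions of intersecting members, then it has at most $2(|W|-1)$ $W$-blocks.*

*Proof.* We use induction on $|N|$.

**Case 1** ($W\ne N$). The nonempty traces $C\cap W$ form a family on $W$ that satisfies the hypotheses. Let $C$ be a $W$-block with vertex $u$. Every member that meets $C$ and avoids $u$ is contained in $C$. Hence $C\cap W$ is a maximal trace avoiding $u$, and $C$ is the largest member with this trace. Thus distinct $W$-blocks give distinct $W$-blocks of the trace family, and induction applies.

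**Case 2** ($W=N$). Suppose first that no member $Y$ satisfies $1<|Y|<|N|$. Then all blocks are singletons. There are none if $|N|=1$, and at most $|N|\le2(|N|-1)$ otherwise.

Now let $Y$ be such a member. Suppose that a block $C$ with vertex $u$ meets $Y$ without containing it. Then $u\in Y$, since otherwise $C\cup Y$ would be a larger member avoiding $u$. So $C$ is a $Y$-block, and there are at most $2(|Y|-1)$ of these by Case 1.

Next keep only the members that contain $Y$ or are disjoint from it, and shrink $Y$ to one point. The resulting family satisfies the hypotheses on a set of size $|N|-|Y|+1$. The remaining blocks become distinct blocks of this family, so there are at most $2(|N|-|Y|)$ of them. The two bounds add up to $2(|N|-1)$. ∎

*Proof of Theorem 1.* Take $H$ as in (7). By Proposition 9, it contains $B(V,x)$ whenever $f(x)<+\infty$. Each $B(V,k\chi_u)$ is a minimum-weight packing of $k$ arborescences in the enlarged digraph with $r$ and $u$ identified. So $n$ such computations determine $H$.

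Let $W\subseteq V$ be nonempty, and let $a=uv\in H$ be inside $W$. Let $C$ be the component of $V\setminus\{u\}$ containing $v$. By Lemma 10(2), $a$ lies in $B(C)$, and it enters $C$. The set $C$ is a $W$-block of the family of solid sets. By Lemma 10(3), exactly $k$ arcs of $B(C)$ enter $C$.

Lemma 11 now shows that at most $2k(|W|-1)$ arcs of $H$ are inside $W$. By Nash-Williams' theorem (see [13]), $H$ is the union of $2k$ forests.

For tightness, take a tree and replace each edge by $k$ arcs in each direction. The root vector $k\chi_u$ forces every arc directed away from $u$. Hence all $2k(n-1)$ arcs are needed. ∎

*Proof of Corollary 2.* By Schrijver's theorem [12], an arc set contains $k$ disjoint $S$-$T$ bibranchings if and only if at least $k$ of its arcs enter each nonempty subset of $T$ and at least $k$ leave each nonempty subset of $S$.

Apply Theorem 1 to $D[T]$ and to the reversal of $D[S]$. This selects at most $2k(|T|-1)+2k(|S|-1)$ arcs. Let $B$ be the arc set of an optimal packing. For $v\in T$, let $x(v)$ be the number of arcs of $B$ from $S$ to $v$, truncated at $k$. The conditions on subsets of $T$ say exactly that the arcs of $B$ inside $T$ form an $x$-cover of $D[T]$. Replace these arcs by a minimum-weight $x$-cover consisting of selected arcs, and do the same inside $S$. ∎

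## 4 Reduction to the subtrees of one tree

### 4.1 Construction of the tree

A solid set $X$ with $|X|\ge2$ is *primitive* if it is not the union of two intersecting proper solid subsets. Let $R(X)$ be the set of arcs that enter $X$ and belong to $B(Y)$ for some $Y\subsetneq X$.

**Lemma 12.** *If $X$ is primitive, then $|R(X)|\le k-1$.*

*Proof.* By Lemma 10(2) and primitivity, the maximal proper solid subsets $Y_1,\dots,Y_m$ of $X$ partition $X$. Put $B'=\bigcup_iB(Y_i)$.

An arc of $R(X)$ lies in $B(C)$ for some solid $C\subsetneq X$, by Lemma 10(2). This $C$ is contained in some $Y_i$, so the arc lies in $B(Y_i)$ by (6). It therefore suffices to prove that $\rho_{B'}(X)<k$.

By (4) and the solidity of $X$,
$$\hat w(B')\le\varphi(Y_1)+\varphi(X\setminus Y_1)<\varphi(X).$$
So $B'$ is infeasible for $\mathrm P(X,0)$. Let $Z\subseteq X$ be a maximal nonempty set with $\rho_{B'}(Z)<k$.

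If $Z$ meets $Y_i$, then $\rho_{B'}(Z\cap Y_i)\ge k=\rho_{B'}(Y_i)$, where the equality is Lemma 10(3). Submodularity of $\rho_{B'}$ gives $\rho_{B'}(Z\cup Y_i)\le\rho_{B'}(Z)$, and hence $Y_i\subseteq Z$. Thus $Z$ is a union of sets $Y_i$.

If $Z\ne X$, these sets are the components of $Z$. Then $B(Z)\subseteq B'$, which contradicts $\rho_{B'}(Z)<k$. Therefore $Z=X$. ∎

With Lemma 12 in place of a bound on in-degrees, we can follow the counting argument used for the unweighted case in [1]. We need the theorem of Duchet, Flament and Slater (see [2]). It states that a family of nonempty subsets of $V$ consists of subtrees of some tree on $V$ if and only if its intersection graph is chordal and every pairwise intersecting subfamily has a common point.

**Proposition 13.** *There is a tree $\mathcal T$ on $V$ in which every solid set induces a subtree. It can be found in polynomial time.*

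*Proof.* We claim that the following configuration cannot occur: primitive sets $X_1,\dots,X_m$ and pairwise disjoint nonempty sets $Y_1,\dots,Y_m$, where each $Y_i$ is the intersection of some of the $X_j$ and is properly contained in each of those.

In such a configuration, at least $k$ arcs of $B(Y_i)$ enter $Y_i$. These arcs are distinct for distinct $i$, because their heads differ. Each of them enters one of the sets $X_j$ that define $Y_i$, so it lies in $R(X_j)$. Lemma 12 gives $km\le(k-1)m$, which is false.

Suppose that $X_1,\dots,X_m$ is a minimal pairwise intersecting family of primitive sets with no common point. Then $m\ge3$, and the sets $Y_i=\bigcap_{j\ne i}X_j$ give the excluded configuration. Suppose instead that $X_1,\dots,X_m$ is a chordless cycle in the intersection graph, with $m\ge4$. Then the sets $Y_i=X_i\cap X_{i+1}$, with indices modulo $m$, give the configuration. In both cases the containments are proper, because every $X_j$ contains at least two of the disjoint sets $Y_i$.

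Hence the primitive sets are subtrees of a tree. Any other solid set is a singleton or the union of two smaller intersecting solid sets, so it is a subtree by induction.

It remains to find the tree. Let $\mathcal C$ be the family of all components of the sets $V\setminus\{u\}$, $u\in V$. The function $\varphi$ is supermodular, by (3) and the supermodularity of $F$ in the proof of Lemma 10, and it can be evaluated in polynomial time. A split of $X$ can therefore be found, if one exists, by maximizing $\varphi(Y)+\varphi(X\setminus Y)$ over the nonempty proper subsets $Y$ of $X$. This takes polynomially many submodular function minimizations. So $\mathcal C$ can be computed.

Weight each pair of vertices by the number of members of $\mathcal C$ containing it. A spanning tree has weight at most $\sum_{C\in\mathcal C}(|C|-1)$, with equality exactly when all members of $\mathcal C$ are subtrees. Equality is attainable by the first part of the proof, so it holds for a maximum-weight spanning tree $\mathcal T$.

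Finally, a solid set $X\ne V$ is the intersection, over all $u\notin X$, of the component of $V\setminus\{u\}$ that contains $X$. A nonempty intersection of subtrees is a subtree. ∎

### 4.2 Dual solutions on solid sets

**Lemma 14.** *Let $\{Y,Y'\}$ be a split of $Z$ for $x$. Let $0\le c\le\hat w$, where $c$ differs from $\hat w$ only on arcs entering $Z$. Then, for the weights $c$, the optimal value of $\mathrm P(Z,x)$ is the sum of the optimal values of $\mathrm P(Y,x)$ and $\mathrm P(Y',x)$.*

*Proof.* Let the *gap* be the first value minus the other two. It is nonnegative by (4), and it is zero for $\hat w$. We lower the weights one at a time and show that the gap never increases.

Consider the weight $t\ge0$ of an arc $b$ entering $Z$, say with head in $Y$. The optimal value of $\mathrm P(Y',x)$ does not depend on $t$. Up to additive constants, the optimal values of $\mathrm P(Z,x)$ and $\mathrm P(Y,x)$ are $\min\{t,\mu_Z\}$ and $\min\{t,\mu_Y\}$ for some $\mu_Z,\mu_Y\in[0,+\infty]$. In each problem, $b$ lies in an optimal solution exactly when $t$ is at most the corresponding threshold.

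Since $\mathrm P(Y,x)=\mathrm P(Z,x^Y)$ and $x\le x^Y$, Lemma 8 gives $\mu_Y\le\mu_Z$. Hence the gap is a nondecreasing function of $t$. ∎

**Proposition 15.** *For every $x\in\Omega$, the problem $\mathrm P(V,x)$ has an optimal dual solution whose support is a laminar family of solid sets.*

*Proof.* Among the optimal dual solutions with laminar support, choose $y$ so that
$$\Big(\sum_{|U|=n}y(U),\ \sum_{|U|=n-1}y(U),\ \dots,\ \sum_{|U|=1}y(U)\Big)$$
is lexicographically minimum. Such a $y$ exists, because these solutions form a finite union of polyhedra in the nonnegative orthant.

Suppose that some $Z$ in the support is not solid. By Lemma 10(1), it has a split $\{Y,Y'\}$ for $x$. Write $y=y_{\rm in}+y_{\rm out}$, where $y_{\rm in}$ is the restriction of $y$ to the subsets of $Z$. The sets in the support of $y_{\rm out}$ contain $Z$ or are disjoint from it, so $y_{\rm out}[b]=0$ for every arc $b$ inside $Z$.

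Put $c(b)=\max\{\hat w(b)-y_{\rm out}[b],0\}$ for the arcs entering $Z$, and $c(b)=\hat w(b)$ otherwise. With $y_{\rm out}$ fixed, the value of $y$ equals a constant plus the value of $y_{\rm in}$ as a dual solution of $\mathrm P(Z,x)$ with weights $c$.

By Lemma 14 and Theorem 7, the latter value is maximized by the sum of optimal dual solutions of $\mathrm P(Y,x)$ and $\mathrm P(Y',x)$ with laminar supports. Substitute this sum for $y_{\rm in}$. The new solution is optimal and has laminar support. It vanishes on $Z$, and it agrees with $y$ on all other sets of size at least $|Z|$. This contradicts the choice of $y$. ∎

*Proof of Theorem 3.* Let $\mathcal T$ be the tree of Proposition 13, and let $f(x)<+\infty$. For $c\in\mathbf R_+^A$, let $\lambda(c)$ be the value of (2) with weights $c$ and with only the constraints of subtrees of $\mathcal T$. Clearly $\lambda(w)\le f(x)$.

The solution $y$ of Proposition 15 is supported on subtrees. Dropping the terms of the dummy arcs does not decrease (5). Weak duality therefore gives
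$$\lambda(\hat w|_A)\ge\varphi_x(V)\ge f(x).$$
The solid sets do not depend on $\eta$, and $\lambda$ is continuous. Letting $\eta\to0$ gives $\lambda(w)\ge f(x)$. ∎

## 5 Root location with arc weights

We show that $f(x)$ can be accumulated along $\mathcal T$ while keeping only polynomially many states, provided that $k$ is fixed.

**Lemma 16.** *There are at most $n(n+1)^k$ solid sets.*

*Proof.* Let $X$ be solid. Let $Q$ be the set of vertices of $V$ that are tails of the $k$ arcs of $B(X)$ entering $X$. Let $C$ be the component of $V\setminus Q$ containing $X$. We show that $C=X$. Then $X$ is determined by $Q$ and one vertex of $X$, and the bound follows.

Suppose that $U\subseteq C$ meets $X$. An arc of $B(X)$ entering $U\cap X$ has its tail in $X\setminus U$ or outside $C$, so it enters $U$. Hence $B(X)\cup B(C\setminus X)$ is feasible for $\mathrm P(C,0)$. If $C\ne X$, then $\{X,C\setminus X\}$ is a split of $C$, which is impossible. ∎

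Choose a root of the tree $\mathcal T$. A *piece* with *top* $t$ consists of $t$, some of its children (possibly none), and all descendants of those children. Every edge of $\mathcal T$ that leaves a piece is incident with its top. We build $V$ from the $n$ singletons by $n-1$ *joins*. Each join adds to a piece with top $t$ the piece formed by one further child of $t$ and all its descendants.

Let $P$ be a piece with top $t$, and let $x\in\Omega$ vanish outside $P$. The $x$-components of $V$ are solid by Lemma 10(1), so they are subtrees of $\mathcal T$. Let $K$ be the one containing $t$. Every other $x$-component is contained in $P\setminus\{t\}$ or disjoint from $P$. We call those contained in $P\setminus\{t\}$ *closed*. They partition $P\setminus K$.

The *state* of $x$ is the pair consisting of $K\cap P$ and the restriction of $x$ to $K\cap P$. By Lemma 10(3), $x(K)\le k$. So Lemma 16 shows that a piece has at most $n(n+1)^{2k}$ states.

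The *weight* of an $x$-component $C$ is $w(B(C,x))$, or $+\infty$ if $B(C,x)$ contains a dummy arc. By Lemma 10(2), $f(x)$ is the total weight of the $x$-components of $V$.

**Proposition 17.** *Let $P$ be the join of $P_1$ and $P_2$, and let $x=x_1+x_2$, where $x_i\in\Omega$ vanishes outside $P_i$. The closed components of $x_1$ and $x_2$ are closed components of $x$, with the same weights. The state of $x$ and the total weight of its other closed components depend only on the states of $x_1$ and $x_2$, and can be computed from them in polynomial time.*

*Proof.* Let $C$ be a closed component of $x_i$. Since $x$ and $x_i$ agree on $C$, the set $C$ is $x$-solid and $B(C,x)=B(C,x_i)$. Since $x\ge x_i$, every $x$-solid superset of $C$ is $x_i$-solid, and hence equals $C$. Thus $C$ is an $x$-component of $V$. It lies in $P$ and avoids the top of $P$, so it is closed.

Let the states be $(K_1,z_1)$ and $(K_2,z_2)$, with $z_1$ and $z_2$ extended by zeros. The remaining $x$-components of $V$ are the $x$-components of
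$$V\setminus\big((P_1\setminus K_1)\cup(P_2\setminus K_2)\big).$$
On this set, $x$ equals $z_1+z_2$. So these components and their weights are determined by the two states. They can be found as in the proof of Proposition 13. ∎

*Proof of Theorem 4.* A singleton piece $\{v\}$ has the states $(\{v\},x(v))$ and no closed components. For $P=V$, the only component that is not closed is $K$, and its weight is determined by the state.

By Proposition 17, $f(x)$ is therefore a sum of $n$ nonnegative *terms*. There is one term for each join, determined by the two states joined, and one determined by the final state. For fixed $k$, the reachable states and all terms can be tabulated in polynomial time. We discard transitions with infinite terms and root values of infinite cost.

(1) For each piece and state, store an assignment that minimizes the sum of the terms so far and the opening costs in the piece. The table of a join is obtained by trying all pairs of states. At the end, add the final term and take the best entry.

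(2) We use the standard rounding for knapsack problems. Scale $w$ to be integral, and assume that the optimum $\mathrm{OPT}$ is finite and that $\varepsilon\le1$. For each power of two $\Lambda$ with $1\le\Lambda\le2\max\{w(A),1\}$, round every term up to a multiple of $\delta=\varepsilon\Lambda/(2n)$.

For each piece, state and rounded partial sum not exceeding $\Lambda+n\delta$, store an assignment of minimum opening cost. There are $O(n/\varepsilon)$ such sums. Among all complete assignments found that respect the budget, return one that minimizes $f$.

If $\mathrm{OPT}\ge1$, consider the run with $\mathrm{OPT}\le\Lambda<2\,\mathrm{OPT}$. It finds an assignment within the budget whose rounded weight is at most $\mathrm{OPT}+n\delta\le(1+\varepsilon)\mathrm{OPT}$. The true weight is no larger. If $\mathrm{OPT}=0$, every run finds an assignment within the budget of rounded weight zero.

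(3) If $b_i=0$, forbid the root values of positive $i$-th cost. Otherwise round each vertex's $i$-th cost down to a multiple of $\varepsilon b_i/n$. For each piece, state and vector of rounded partial costs within the budgets, store an assignment that minimizes the sum of the unrounded terms. With $\ell$ budgets there are at most $(n/\varepsilon+1)^\ell$ such vectors.

Every assignment within the true budgets is also within the rounded ones. So the best final entry has weight at most the optimum. Its true $i$-th cost is at most $b_i+n\cdot\varepsilon b_i/n=(1+\varepsilon)b_i$. ∎

## 6 Concluding remarks

Proposition 9 contains the size bound of Bilò et al. [3], with arcs reversed. Suppose that $w$ is positive, and add $k$ arcs of weight zero from $t$ to every other vertex. Apart from the added arcs, $B(V,k\chi_u)$ then consists of $k$ arc-disjoint paths from $\{u,r\}$ to $t$ if $u\ne t$, and it is empty if $u=t$. So at most $k$ original arcs of $H$ leave each $u\ne t$, and none leaves $t$. This gives $k(n-1)$ arcs in total.

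The subtrees in Theorem 3 cannot be replaced by a laminar family. Let $k=2$ and $V=\{t,u_1,u_2\}$. For $i=1,2$, take two arcs $tu_i$ of weight $0$, one arc $u_it$ of weight $0$, and one arc $u_it$ of weight $1$. For $x=2\chi_{u_1}$, the arcs of weight zero satisfy every constraint except that of $\{t,u_2\}$, so this constraint is needed. By symmetry, the constraint of $\{t,u_1\}$ is needed for $x=2\chi_{u_2}$.

Two restrictions in Theorem 4 are necessary unless P = NP. First, part (1) is NP-hard when $k$ is part of the input, even for $w=0$. Given a set cover instance with $k$ elements, take a vertex for each set, a vertex for each element, and a vertex $t$. Add an arc from each set to each of its elements, one arc from each element to $t$, and $k$ arcs from $t$ to every other vertex. Allow roots only at set vertices, at cost one for any positive number of roots. The minimum of $f+\gamma$ is then the size of a smallest cover.

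Second, with two exact budgets even feasibility is NP-hard for $k=1$. Given numbers $s_1,\dots,s_m$, take disjoint directed 2-cycles on pairs $\{u_i,v_i\}$. Charge $s_i$ to the first budget for a root at $u_i$, and to the second budget for a root at $v_i$. If both budgets equal $\frac12\sum_i s_i$, feasibility is the partition problem.

Our arguments rely on the fact that only the roots vary. When an arbitrary arc may fail, Dey and Kavitha [4] preserve a minimum-weight arborescence within a factor of two using $O(n^{3/2})$ arcs. We also leave open whether Theorem 1 has an analogue for rooted $k$-vertex-connectivity. In that setting, arcs with a common tail do not act as independent roots, so the proof of Lemma 8 does not apply.
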